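# The smallest prediction sets that active labeling can certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active risk control chooses which labels to query in order to certify prediction sets from a family given in advance. We ask which sets one should try to certify. For classification with arbitrary covariates, we show that certifying some set of a prescribed expected size takes $(n^*+o(1))\log(1/\alpha)$ labels as the error probability $\alpha$ tends to zero, and we give a formula for $n^*$. The lower bound covers every valid procedure, and a betting procedure attains it without knowing the distribution. The optimal sets replace a threshold on the class probabilities by a linear ramp, whose slope at each input is proportional to the labeling probability there. We then find the worst-case cost of three standard restrictions, with exact leading constants. At risk level $\theta$, for large $n^*$ and sets that are small relative to the label space, thresholding the true class probabilities can raise $n^*$ to $\frac{2\theta}{1-\theta}(n^*)^2$. Labeling without looking at the covariates can raise it to $\frac{(n^*)^{3/2}}{4\sqrt2(1-\theta)}$, and using deterministic sets to $\frac12n^*\log n^*$.

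## 1 Introduction

Before a prediction set is deployed, its error rate has to be certified, and the certificate is paid for in labels. The risk controlling prediction sets (RCPS) of Bates et al. (2021) do this for a nested family of sets. Xu, Karampatziakis and Mineiro (2024) made the guarantee anytime-valid and reduced its cost by optimizing a labeling policy, a risk predictor and a bet. The family of sets is an input to their method.

In the classical setting there is a good reason to leave the sets alone. The number of errors that a deterministic set makes on a fully labeled sample is binomial, so the cost of certifying the set depends only on its error rate. At a given size, that rate is minimized by thresholding the true class probabilities. This argument fails once labels are chosen actively or sets are randomized, because the cost then also depends on how predictable the loss is.

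**Example: image classification.** Suppose there are 1000 classes and every image is almost equally likely to belong to any of the first 100. Their probabilities are distinct, and the top 91 have total mass between $0.91$ and $0.9101$. We want sets of expected size 91 with miscoverage at most $0.1$, at 95% confidence.

The top 91 classes form the most accurate such set. By Proposition 2 below, certifying it takes at least $\log(20)/\mathrm{kl}(0.9101,0.9)>5000$ labels on average under any labeling policy, where $\mathrm{kl}$ is the Bernoulli divergence. Now include each of the 100 classes with probability $0.91$ instead. This set is slightly less accurate, but every label multiplies the evidence for its safety by $0.91/0.9$, so 272 labels suffice.

**Setup.** Let $(X_t,Y_t)$ be i.i.d. from $P$, with $Y_t\in[K]=\{1,\dots,K\}$ and class probabilities $p(x)$. Fix $\theta,\alpha\in(0,1)$. A *set rule* is a measurable map $\phi:\mathcal X\to[0,1]^K$, where $\phi_y(x)$ is the probability of including class $y$ at input $x$. Its loss, risk and size are
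$$r_y(x)=1-\phi_y(x),\qquad \rho(\phi)=\mathbb E[r_Y(X)],\qquad |\phi|=\mathbb E\sum_y\phi_y(X).$$

In round $t$ a *procedure* sees $X_t$, decides whether to query $Y_t$ (written $L_t=1$), and outputs a rule $\widehat\phi_t$. It may use everything it has observed and its own random coins. It is *valid* if, under every law of $(X,Y)$, the probability that it ever outputs a rule of risk above $\theta$ is at most $\alpha$.

For a target size $s$, let
$$T_s=\inf\{t:|\widehat\phi_t|\le s\},\qquad N_s=\sum_{t\le T_s}L_t,$$
with $N_s=\infty$ if $T_s=\infty$. We want to minimize $\mathbb E[N_s]$ under $P$ among valid procedures. Only labels are counted. Our procedures can respect any budget $B>0$ on the labeling probability, and our lower bounds assume no budget.

**Assumption 1.** Both $\kappa:=1-\theta-s/K$ and $D_0:=\theta-\min_{|\phi|\le s}\rho(\phi)$ are positive.

We assume this throughout. The first condition excludes targets met by the trivial rule $\phi\equiv1-\theta$. The second says that some rule of the target size is strictly safe.

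**Our contributions.**

1. *The label complexity and the optimal sets.* In Section 3 we determine the optimal $\mathbb E[N_s]$, with bounds for every $\alpha$ that match as $\alpha\to0$. We identify the set, policy and predictor that attain it, and show that learning them is free to first order.
2. *The value of each design choice.* In Section 4 we prove that thresholding, oblivious labeling and deterministic sets cost worst-case factors of order $n^*$, $\sqrt{n^*}$ and $\log n^*$. All three leading constants are exact. In the worst case, the choice of sets thus matters more than the choice of labels.

**Related work.** Xu et al. (2024) derive their policy from a quadratic lower bound on the growth rate. The closest later result is that of Zhou, Xie and Liu (2026). For a fixed outcome and a given predictor on a finite pool, they find the exactly growth-optimal design and prove it optimal among tests that bet on the corrected estimates. Corollary 1(a) is our counterpart of that design. Our theorems also optimize the loss being tested, and Theorem 3(a) shows that no labeling design can make up for omitting this step. Section 6 discusses other work.

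## 2 Certifying a set through betting

A *kernel* $Q$ assigns a probability vector $Q(x)$ on $[K]$ to each input. We write $\rho_Q(\phi)=\mathbb E\langle Q(X),r(X)\rangle$, where $X$ keeps its law under $P$. A rule is a *level set of $Q$ at $\tau\ge0$* if, almost everywhere, $\phi_y(x)=1$ when $Q_y(x)>\tau$ and $\phi_y(x)=0$ when $Q_y(x)<\tau$. It is unrestricted on ties.

**Fact 1** (Neyman–Pearson; see Sadinle et al., 2019). For each $Q$, minimizers of $\rho_Q$ over $\{|\phi|\le s\}$ exist and are level sets of $Q$ at a common $\tau$. Every level set of size exactly $s$ is a minimizer. The minimum equals $\max_{\tau\ge0}\{\mathbb E\sum_y\min(Q_y(X),\tau)-\tau s\}$.

We will often use the elementary bound
$$\log(1+z)\ge z-\frac{z^2}{2(1-a)}\qquad\text{for } z\ge-a,\quad 0\le a<1.\tag{1}$$

### 2.1 Growth per label

A *strategy* consists of a rule $\phi$, a predictor $\widehat r:\mathcal X\to[0,1]$ and a bounded weight function $w$. We require that, for some $\delta>0$, we have $w\ge\delta$ and $w+\widehat r-r_y\ge\delta$ for all $y$.

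Given a small bet $\lambda>0$, we label with probability $q(x)=\lambda w(x)$ and use the wealth process of Xu et al. With $R_i=r_{Y_i}(X_i)$, it is
$$M_t=\prod_{i\le t}\Big(1+\lambda\big(\theta-\widehat r(X_i)\big)+L_i\,\frac{\widehat r(X_i)-R_i}{w(X_i)}\Big).\tag{2}$$
We output the full label set until $M_t\ge1/\alpha$, and $\phi$ from then on. The *growth per label* of the strategy is
$$\Gamma=\frac{\theta-\mathbb E[\widehat r]+\mathbb E\big[w\log\big(1+(\widehat r-R)/w\big)\big]}{\mathbb E[w]}.$$

**Proposition 1.** For all small $\lambda$, this procedure is valid and has $q\le B$. Suppose that $|\phi|\le s$ and $\Gamma>0$, and let $H\ge1$ bound $1+(\widehat r-r_y)/w$ for all $y$ and almost all inputs. Then
$$\limsup_{\lambda\to0}\mathbb E[N_s]\le\frac{\log(H/\alpha)}{\Gamma}.$$

*Proof.* For small $\lambda$ we have $q\le B$, and the factors in (2) are bounded away from zero. Under a law that gives $\phi$ risk $\rho$, they have mean $1+\lambda(\theta-\rho)$. So $M_t$ is a nonnegative supermartingale whenever $\phi$ is unsafe, and Ville's inequality gives validity.

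Under $P$, the logarithms of the factors are bounded and i.i.d., with mean $G=\lambda\,\mathbb E[w]\,\Gamma+O(\lambda^2)$. Each is at most $\log(H+\lambda)$. By Wald's identity, the crossing time has mean at most $\log((H+\lambda)/\alpha)/G$. The mean number of labels is $\lambda\,\mathbb E[w]$ times the mean crossing time. ∎

### 2.2 A lower bound for all procedures

Call a procedure *oblivious* if it chooses $L_t$ before seeing $X_t$.

**Proposition 2.** Consider a valid procedure and a kernel $Q$ such that $\rho_Q(\phi)\ge\theta$ for every rule of size at most $s$ that the procedure can output. Suppose that either

- $\mathrm{KL}(p(X)\|Q(X))\le c$ almost surely, or
- the procedure is oblivious and $\mathbb E\,\mathrm{KL}(p(X)\|Q(X))\le c$.

Then $\mathbb E[N_s]\ge\log(1/\alpha)/c$.

*Proof.* We may assume $\mathbb E[N_s]<\infty$. Put $Q^\epsilon_y=(1-\epsilon)Q_y+\epsilon/K$. A rule of size at most $s$ has risk at least $\theta+\kappa$ under uniform labels. Every possible output of that size is therefore unsafe under $Q^\epsilon$, so $T_s<\infty$ has probability at most $\alpha$ under $Q^\epsilon$.

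Let $\Lambda=\sum_{i\le T_s}L_i\log\big(p_{Y_i}(X_i)/Q^\epsilon_{Y_i}(X_i)\big)$. A change of measure and Jensen's inequality give $\alpha\ge\mathbb E[e^{-\Lambda}]\ge e^{-\mathbb E\Lambda}$. Since $L_i1\{T_s\ge i\}$ is determined before $Y_i$ is seen,
$$\mathbb E\Lambda=\mathbb E\sum_{i\le T_s}L_i\,\mathrm{KL}(p(X_i)\|Q^\epsilon(X_i))\le\Big(c+\log\frac1{1-\epsilon}\Big)\mathbb E[N_s].$$
Sum and expectation may be exchanged because each logarithm has conditional absolute mean at most $\log(K^2/\epsilon)$. In the oblivious case, the inequality uses that $L_i1\{T_s\ge i\}$ is independent of $X_i$. Now let $\epsilon\to0$. ∎

### 2.3 Policies and predictors for a given set

Fix a rule and an input $x$, which we drop from the notation. Let $\mu$ and $\sigma^2$ be the mean and variance of $r$ under $p$. The Kullback–Leibler upper confidence bound on the conditional risk is
$$U_c=\max\{\langle\nu,r\rangle:\ \nu\text{ a probability vector},\ \mathrm{KL}(p\|\nu)\le c\}.$$
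It is nondecreasing and concave in $c$. For $c>0$, let $w_c$ be its right derivative.

**Lemma 1.** For $c>0$ the following hold.

1. $\langle\nu,r\rangle\le U_c+w_c(\mathrm{KL}(p\|\nu)-c)$ whenever the divergence is finite.
2. $\max_yr_y-U_c\le w_c\le(U_c-\mu)/c$.
3. If $w_c>0$, put $e_y=1+(U_c-r_y)/w_c$. Then $\sum_yp_y\log e_y=c$, and every maximizer $\nu$ satisfies $e_y\nu_y=p_y$ for all $y$.
4. $U_c\le\mu+\sigma\sqrt{2c}+c$.
5. If $\phi$ equals a constant $u$ on the support of $p$, then $U_c\le1-ue^{-c}$.

The proof is in Section 5.1. Write $\mathcal U_c(\phi)=\mathbb E[U_c(X)]$. If $|\phi|\le s$ and $\mathcal U_c(\phi)\le\theta$, then part 2 and $\mathbb E\max_yr_y\ge1-s/K$ give
$$\mathbb E[w_c]\ge\mathbb E[\max_yr_y-U_c]\ge\kappa,\qquad D_0\ge\theta-\rho(\phi)\ge c\kappa.\tag{3}$$

**Corollary 1.** Let $|\phi|\le s$.

(a) If $\mathcal U_c(\phi)\le\theta$, the strategy with $\widehat r=U_c$ and $w=w_c+\delta$ has $\Gamma\ge c\kappa/(\kappa+\delta)$ for every $\delta>0$.

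(b) If $D=\theta-\rho(\phi)>0$ and $v=\mathbb E[\sigma^2]$, the supremum of $\Gamma$ over strategies for $\phi$ with constant $w$ is at least $D^2/(2(v+D))$.

*Proof.* (a) Lemma 1(2) shows that this is a strategy. The map $w\mapsto w\log(1+z/w)$ is nondecreasing. So by Lemma 1(3), the logarithmic term in $\Gamma$ has conditional mean at least $cw_c$. This also holds when $w_c=0$, since then $U_c\ge r_y$ for all $y$. Hence $\Gamma\ge c\,\mathbb E[w_c]/(\mathbb E[w_c]+\delta)$, and (3) applies.

(b) Take $\widehat r=\mu$ and $w=1/a$ with $0<a<1$. By (1), $\Gamma\ge aD-a^2v/(2(1-a))$. Let $a\uparrow D/(v+D)$. ∎

## 3 Optimal prediction sets

Corollary 1(a) suggests minimizing $\mathcal U_c$ in place of the risk. Define
$$\Psi(c)=\inf_{|\phi|\le s}\mathcal U_c(\phi).$$
This function is concave and nondecreasing, and it is continuous at zero by Lemma 1(4). We have $\Psi(0)=\theta-D_0$, while taking $\nu$ uniform gives $\Psi(\log K)\ge\theta+\kappa$. So there is a unique $c^*>0$ with
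$$\Psi(c^*)=\theta,\qquad\text{and we put } n^*=1/c^*.$$
In particular, any rule with $|\phi|\le s$ and $\mathcal U_c(\phi)\le\theta$ shows that $n^*\le1/c$.

**Proposition 3.** The infimum defining $\Psi$ is attained, and
$$\Psi(c)=\max_{\tau\ge0}\Big\{\mathbb E\max_{\nu:\,\mathrm{KL}(p(X)\|\nu)\le c}\ \sum_y\min(\nu_y,\tau)-\tau s\Big\}.\tag{4}$$
Let $\phi^*$ be any minimizer at $c=c^*$, and let $U=U_{c^*}$ and $w=w_{c^*}$ be computed from it.

(a) There is a kernel $Q^*$ with $\mathrm{KL}(p(X)\|Q^*(X))\le c^*$ almost surely, under which every rule of size at most $s$ has risk at least $\theta$.

(b) There is a constant $\tau>0$ such that, almost everywhere,
$$\phi^*_y(x)=\operatorname{clip}_{[0,1]}\Big(1-U(x)+w(x)\Big(\frac{p_y(x)}{\tau}-1\Big)\Big).\tag{5}$$

(c) Almost everywhere, $U-r_y\le(K-1)w$ for all $y$.

The proof is in Section 5.2.

**Theorem 1.** For every $\alpha\in(0,1)$,
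$$n^*\log\frac1\alpha\ \le\ \inf_{\text{valid procedures}}\mathbb E[N_s]\ \le\ n^*\log\frac K\alpha.$$

*Proof.* For the lower bound, apply Proposition 2 to $Q^*$. For the upper bound, apply Proposition 1 to the strategy of Corollary 1(a) for $\phi^*$. Proposition 3(c) allows $H=K$. Let $\delta\to0$. ∎

The lower bound uses a single alternative that defeats all small sets at once. It therefore covers procedures that retrain the classifier or choose their sets from the data.

Formula (5) ties the set to the rest of the method. The predictor $U$ is a pessimistic conditional risk. The labeling probability is proportional to its derivative $w$, up to the vanishing floor $\delta$. The same $w$ sets the slope of the ramp, so the set is sharp where labels are frequent and soft where they are rare.

The procedure in Theorem 1 is always valid, but it is tuned using $P$. The next result removes this requirement. Its proof is in Section 5.3.

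**Theorem 2.** Suppose the $\sigma$-algebra on $\mathcal X$ is countably generated. There are valid procedures, depending only on $(\theta,\alpha,s,B)$, such that $\mathbb E[N_s]/\log(1/\alpha)\to n^*$ as $\alpha\to0$ for every $P$ satisfying Assumption 1.

## 4 The value of each design choice

For a class of valid procedures, consider $\limsup_{\alpha\to0}\inf\mathbb E[N_s]/\log(1/\alpha)$, with the infimum taken over the class. The procedures may be tuned to $P$. Without restrictions this quantity is $n^*$. We study three restrictions, each of which leaves all other choices free.

- $n^{\rm lev}$: every output is a level set of the true class probabilities.
- $n^{\rm obl}$: the procedure is oblivious.
- $n^{\rm det}$: the outputs belong to a nested family $(C_\beta)_{\beta\in[0,1]}$ of deterministic rules, fixed in advance. This is the usual RCPS format, with the best possible family.

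**Theorem 3.** Fix $\theta$. Along any sequence of instances $(K,P,s)$ with $s/K\to0$ and $n^*\to\infty$,
$$
\begin{aligned}
\text{(a)}\quad n^{\rm lev}&\le(1+o(1))\,\frac{2\theta}{1-\theta}\,(n^*)^2,\\
\text{(b)}\quad n^{\rm obl}&\le(1+o(1))\,\frac{(n^*)^{3/2}}{4\sqrt2\,(1-\theta)},\\
\text{(c)}\quad n^{\rm det}&\le(1+o(1))\,\tfrac12\,n^*\log n^*\qquad\text{if the law of $X$ is atomless.}
\end{aligned}
$$
Each bound holds with equality along some such sequence in which $X$ is uniform on $[0,1]$.

The proof is in Sections 5.4 and 5.5. On the instances that attain (a), the cumulative-probability sets used by Xu et al. are level sets. The quadratic loss therefore applies to them even with a perfect classifier and the best labeling policy.

Part (c) shows that most of this loss can be recovered without randomizing the sets. It suffices to report the $j(x)$ most likely classes, with $j(x)$ chosen jointly with the labeling policy.

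## 5 Omitted proofs

### 5.1 Proof of Lemma 1

Part 1 follows from $\langle\nu,r\rangle\le U_{\mathrm{KL}(p\|\nu)}$ and concavity. Taking $\nu=p$ gives the upper bound in part 2. If $w_c=0$, applying part 1 to vectors of full support gives $U_c=\max_yr_y$, which is the lower bound.

Suppose $w_c>0$, and let $\nu$ attain $U_c$. By part 1, $\mathrm{KL}(p\|\nu)=c$, and $\nu$ maximizes $\langle\cdot,r\rangle-w_c\mathrm{KL}(p\|\cdot)$ on the simplex. The derivative toward vertex $y$ is therefore nonpositive:
$$r_y+w_c\,p_y/\nu_y-U_c-w_c\le0,$$
where $p_y/\nu_y$ is read as zero if $p_y=0$. The $\nu$-average of the left side is zero, so equality holds wherever $\nu_y>0$. Hence $e_y\ge0$ and $e_y\nu_y=p_y$ for all $y$. This proves part 3 and completes part 2.

For part 4, let $0<a<1$, put $b_y=1+a(\mu-r_y)$, and let $\nu$ attain $U_c$. By (1) and Jensen's inequality,
$$-\frac{a^2\sigma^2}{2(1-a)}-c\le\sum_{y:p_y>0}p_y\log\frac{b_y\nu_y}{p_y}\le\log\langle\nu,b\rangle\le a(\mu-U_c).$$
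With $z=a/(1-a)$, this says $U_c-\mu\le c+c/z+z\sigma^2/2$. Take the infimum over $z>0$.

Part 5 follows from $\mathrm{KL}(p\|\nu)\ge-\log\nu(\operatorname{supp}p)$. ∎

### 5.2 Proof of Proposition 3

Let $\mathcal Q_c$ be the set of kernels with $\mathrm{KL}(p(X)\|Q(X))\le c$ almost surely. Then $\mathcal U_c(\phi)=\sup_{Q\in\mathcal Q_c}\rho_Q(\phi)$. Indeed, for $c>0$ one obtains a measurable, nearly optimal kernel by choosing at each input the first feasible, nearly optimal vector in a list of the rational probability vectors.

Both $\mathcal Q_c$ and $\{|\phi|\le s\}$ are bounded, closed and convex in $L^2(P_X;\mathbb R^K)$, hence weakly compact. The risk $\rho_Q(\phi)$ is affine and weakly continuous in each argument. Sion's (1958) minimax theorem gives
$$\Psi(c)=\min_\phi\max_Q\rho_Q(\phi)=\max_Q\min_\phi\rho_Q(\phi).$$
Substituting Fact 1 and exchanging the two maxima gives (4). A maximizer $Q^*$ at $c=c^*$ gives (a).

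The pair $(\phi^*,Q^*)$ is a saddle point. So $Q^*(x)$ attains $U(x)$ almost everywhere, and $\phi^*$ is a level set of $Q^*$ at some $\tau$. We have $\tau>0$, since a level set at zero has risk zero. Now fix an input.

*Case $w>0$.* Let $z_y$ be the expression inside the clip in (5). By Lemma 1(3), $\phi^*_y=1-U+w(e_y-1)$ and $p_y=e_yQ^*_y$. Hence
$$z_y-\phi^*_y=w\,e_y\,(Q^*_y/\tau-1).$$
If $Q^*_y>\tau$, then $z_y\ge\phi^*_y=1$. If $Q^*_y<\tau$, then $z_y\le\phi^*_y=0$. Otherwise $z_y=\phi_y^*$. This proves (5).

Since $\phi^*$ is a level set, its largest coordinate occurs at some class that maximizes $Q^*_y$. That class also maximizes $e_y$, and there $e_y=p_y/Q^*_y\le K$. This proves (c).

*Case $w=0$.* Here $U=\max_yr_y$, so $Q^*$ is supported where $\phi^*$ is smallest. If $Q^*$ has full support, $\phi^*$ is constant in $y$. Otherwise $\phi^*$ vanishes off the support, because $\tau>0$, and so it vanishes everywhere. Either way $r_y=U$ for all $y$, which gives (5) and (c). ∎

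### 5.3 Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound we select a strategy on a pilot sample, and repeat in case the selection was poor.

*Candidates.* Fix a countable algebra that generates the $\sigma$-algebra on $\mathcal X$. List all tuples $(\phi,\widehat r,w,\lambda)$ in which $\lambda>0$ is rational, the functions are simple and rational-valued over this algebra, $0<q\le B$, and all factors in (2) are positive. Let $G$ be a candidate's expected log factor per round. Each of $G$, $\mathbb E[q]$ and $|\phi|$ is the mean of a known function of $(X,Y)$.

For every $\epsilon>0$, some candidate has $|\phi|<s$ and $G/\mathbb E[q]>c^*-\epsilon$. To see this, take the strategy used in Theorem 1 with small $\delta$ and then a small rational $\lambda$, and shrink $\phi^*$ slightly. Approximate its three functions in $L^1$ by simple ones, keeping $w$ bounded and keeping the two strategy constraints with $\delta/2$. On this range the three means are $L^1$-continuous.

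*Procedure.* Put $\ell=\log(1/\alpha)$ and start with the full label set as output. In attempt $j=1,2,\dots$, let $m=m_j=j+\lceil\sqrt\ell\,\rceil$.

1. Collect $m$ labeled points, labeling obliviously with probability $B$.
2. Among the first $m$ candidates, keep those with $q\ge1/\log m$ and all log factors in $[-\log m,\log m]$. Estimate their three means on the pilot.
3. Among those with estimated size at most $s-m^{-1/4}$, select the one with the largest estimated $G/\mathbb E[q]$. If there is none, end the attempt.
4. Run (2) on fresh data for at most $m^3$ rounds. If the wealth reaches $2^j/\alpha$, adopt the candidate's rule as the output and end the attempt.

Ville's inequality and a union bound over $j$ give validity.

*Label count.* Fix $\epsilon<c^*/2$. By Hoeffding's inequality, all pilot estimates are accurate to $m^{-1/4}$, except with probability at most $6m\exp(-\sqrt m/(2\log^2m))$. When they are accurate, the estimated ratios have error $O(m^{-1/4}\log^3m)$. For large $m$, the selected candidate then has size at most $s$ and $G/\mathbb E[q]\ge c^*-2\epsilon$.

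In that case $G\ge(c^*-2\epsilon)/\log m$, while the log threshold is at most $m^2$. Hoeffding's inequality bounds the probability of not crossing by $\exp(-\Omega(m^3/\log^4m))$. So for small $\alpha$, attempt $j$ fails to output a rule of size at most $s$ with probability at most $m_j^{-5}$.

Attempt $j$ uses at most $2m_j^3$ labels. Applying Wald's identity to the first attempt, given an accurate pilot, we obtain
$$\mathbb E[N_s]\le m_1+\frac{\ell+\log(2m_1)}{c^*-2\epsilon}+2m_1^{-2}+\sum_{j\ge2}2m_j^3m_{j-1}^{-5}=\frac{(1+o(1))\,\ell}{c^*-2\epsilon}.$$
Since $\epsilon$ was arbitrary, the result follows. ∎

### 5.4 Proof of the upper bounds in Theorem 3

Write $c=c^*$, so that $c\to0$ and $\kappa\to1-\theta$. By Proposition 1, a strategy in a given class bounds the complexity of that class by $1/\Gamma$.

**(a)** Use a level set of $p$ with size at most $s$ and risk $\rho=\theta-D_0$. It has $v\le\rho(1-\rho)\le\theta(1-\theta)+D_0$. Corollary 1(b) and (3) give
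$$n^{\rm lev}\le\frac{2\theta(1-\theta)}{D_0^2}+\frac4{D_0}\le\frac{2\theta(1-\theta)}{c^2\kappa^2}+\frac4{c\kappa}.$$

**(b)** Use $\phi^*$, with $D$ and $v$ as in Corollary 1(b). Let $a=\sqrt{8c}/(1+\sqrt{8c})$, and at each input put $\nu_y=p_y(1+a(r_y-\mu))$. Then $\langle\nu,r\rangle=\mu+a\sigma^2$, and (1) gives $\mathrm{KL}(p\|\nu)\le4c\sigma^2$. Since $\sigma^2\le1/4$, parts 1 and 2 of Lemma 1 yield
$$U_c-\mu\ \ge\ a\sigma^2+cw_c(1-4\sigma^2)\ \ge\ (a-4c)\sigma^2+c\,(\max_yr_y-U_c).$$
Taking expectations and using (3), we get $D\ge(a-4c)v+c\kappa$. For small $c$ we have $a>4c$, so $D^2\ge4(a-4c)\,v\,c\kappa$. Corollary 1(b) now gives
$$n^{\rm obl}\le\frac{2v}{D^2}+\frac2D\le\frac1{2(a-4c)c\kappa}+\frac2{c\kappa}=\frac{1+o(1)}{4\sqrt2\,(1-\theta)\,c^{3/2}}.$$

**(c)** We round $\phi^*$. For $u\in[0,1]$, let $S_u(x)=\{y:r_y(x)\le u\}$. By (5), $S_u(x)$ consists of the most likely classes at $x$. Averaged over $u$, its size equals that of $\phi^*$.

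Fix $\epsilon\in(0,1/2)$ and define
$$c'=\frac{2(1-2\epsilon)\,c}{\log(1/c)},\qquad h(F)=F+\sqrt{2c'}\Big(\sqrt{F(1-F)+c}-\sqrt c\Big).$$
Then $h(0)=0$, $h(1)=1$, and $|h'-1|\le\gamma:=\sqrt{c'/(2c)}\to0$. Fix an input and let $F_u=p(\{y:r_y>u\})$. By Lemma 1(4), the upper confidence bound for the deterministic set $S_u$ satisfies
$$U_{c'}(S_u)\le h(F_u)+\sqrt{2cc'}+c'=h(F_u)+o(c),\tag{6}$$
uniformly in the input and in $u$.

We next construct one probability vector that has miscoverage $h(F_u)$ for all $u$ at once. Order the classes by decreasing loss, and assign them consecutive intervals $I_y\subset[0,1]$ of lengths $p_y$. Put $\nu_y=\int_{I_y}h'$. Then $\nu(\{y:r_y>u\})=h(F_u)$, so $\langle\nu,r\rangle=\int_0^1h(F_u)\,du$.

To bound its divergence, note that
$$(h'(F)-1)^2\le\frac{c'}{2(F(1-F)+c)}\le\frac{c'}2\Big(\frac1{F+c}+\frac1{1-F+c}\Big).$$
Jensen's inequality on each interval, followed by (1), gives
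$$\mathrm{KL}(p\|\nu)\le-\int_0^1\log h'\le\frac{\int_0^1(h'-1)^2}{2(1-\gamma)}\le\frac{c'\log(1+1/c)}{2(1-\gamma)}\le(1-\epsilon)c$$
for small $c$. By Lemma 1(1), $\langle\nu,r\rangle\le U_c-\epsilon cw_c$. Together with (6) and (3), this shows that eventually
$$\mathbb E\int_0^1U_{c'}(S_u)\,du\le\theta-\epsilon c\kappa+o(c)<\theta.$$

It remains to remove the randomness of $u$. We use the theorem of Dvoretzky, Wald and Wolfowitz (1951). It states that, on an atomless probability space, a randomized choice among finitely many actions can be replaced by a deterministic measurable one while preserving the expectations of finitely many bounded functions of the input and the action.

Take the action to be the number of top classes reported, and the two functions to be the size and $U_{c'}$. We obtain a deterministic rule $C$ with $|C|\le s$ and $\mathcal U_{c'}(C)\le\theta$. This rule and the full label set form a nested family, so Corollary 1(a) gives $n^{\rm det}\le1/c'$. Let $\epsilon\to0$. ∎

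### 5.5 Proof that the bounds in Theorem 3 are attained

In each construction $X$ is uniform on $[0,1]$, $s/K\to0$, and $0<D_0\to0$. By (3), $n^*\to\infty$. It therefore suffices to prove the reverse inequalities.

**(a)** Let $k\to\infty$ and put
$$K=k^2,\qquad s=\lceil(1-\theta)k\rceil+1,\qquad\Delta=s/k-(1-\theta).$$
Let $p$ be the same at every input, with support $[k]$ and strictly decreasing there. Take it so close to uniform that $p([s])=1-\theta+(1+o(1))\Delta$.

The rule $(s/k)1_{[k]}$ has size $s$. By Lemma 1(5), it shows that
$$n^*\le\frac1{\log(1+\Delta/(1-\theta))}=(1+o(1))\frac{1-\theta}{\Delta}.$$
Every level set of size at most $s$ is contained in $[s]$. Define $Q$ by rescaling $p$ on $[s]$ and on its complement so that $Q([s])=1-\theta$. Proposition 2 gives
$$n^{\rm lev}\ge\frac1{\mathrm{kl}(p([s]),1-\theta)}=(1+o(1))\frac{2\theta(1-\theta)}{\Delta^2}\ge(1-o(1))\frac{2\theta}{1-\theta}(n^*)^2.$$

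**(b)** Let $c\to0$, $K\to\infty$ and $\pi=(1-\theta)\sqrt{2c}$. There are two types of input.

- For $x\le\pi$, let $p(x)=(\frac12,\frac18,\frac18,\frac18,\frac18,0,\dots)$ and $\phi(x)=1_{\{1\}}$.
- For $x>\pi$, let $p(x)$ be uniform on $[4]$ and $\phi(x)=u1_{[4]}$.

Parts 4 and 5 of Lemma 1 give
$$\mathcal U_c(\phi)\le\pi\big(\tfrac12+\sqrt{c/2}+c\big)+(1-\pi)(1-ue^{-c}).$$
Choose $u$ so that the right side equals $\theta$, and set $s=|\phi|$. Then $u\to1-\theta$ and $n^*\le1/c$. The rule $\phi$ is a level set of $p$ at $1/4$, so
$$D_0=\theta-\rho(\phi)=(2+o(1))(1-\theta)c.$$

Let $\eta=D_0/\pi\to0$. On inputs $x\le\pi$, define $Q$ by moving mass $\eta$ from class 1 evenly to classes 2 through 5. Elsewhere let $Q=p$. Then $\phi$ is also a level set of $Q$ at $1/4$, and $\rho_Q(\phi)=\theta$. By Fact 1, every rule of size at most $s$ has $Q$-risk at least $\theta$. Moreover,
$$\mathbb E\,\mathrm{KL}(p(X)\|Q(X))=-\frac\pi2\log(1-4\eta^2)=(4\sqrt2+o(1))(1-\theta)c^{3/2}.$$
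The oblivious case of Proposition 2, together with $1/c\ge n^*$, gives the claim.

**(c)** Let $k\to\infty$ through even values, and put
$$K=k^2,\qquad s=(1-\theta)k,\qquad\gamma=\frac1{\log k},\qquad\eta=\frac\gamma{\sqrt k},\qquad J(F)=\sqrt{F(1-F)}.$$
At every input, let $p$ be supported on $[k]$ with
$$p_y=\frac{1+g_y}k,\qquad g_y=k\eta\Big(J\Big(\frac yk\Big)-J\Big(\frac{y-1}k\Big)\Big).$$
Since $J$ is concave and symmetric, the $g_y$ decrease, sum to zero, and satisfy $|g_y|\le\gamma$. In particular, $D_0\le\gamma$.

*Deterministic sets are expensive.* Let $S\subset[k]$ and $F=|S|/k$, with $0<F<1$. Comparing $S$ with the first and the last $|S|$ classes gives $|p(S)-F|\le\eta J(F)$. The ratios $p(S)/F$ and $(1-p(S))/(1-F)$ are at least $1-\gamma$, and on that range $z\log z-z+1\le(z-1)^2/(2(1-\gamma))$. Hence
$$\mathrm{kl}(p(S),F)\le\frac{(p(S)-F)^2}{2(1-\gamma)F(1-F)}\le\frac{\eta^2}{2(1-\gamma)}.$$

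Given a nested deterministic family, let $C$ be the union of its members of size at most $s$. By monotone convergence, $|C|\le s$. At each input let $S=C(x)\cap[k]$, and define $Q(x)$ by rescaling $p$ on $S$ and on $[k]\setminus S$ so that $S$ has mass $|S|/k$. If $S$ is empty or equals $[k]$, leave $p$ unchanged. Then $C$, and every rule it contains, has $Q$-risk at least $1-s/k=\theta$. Proposition 2 gives
$$n^{\rm det}\ge\frac{2(1-\gamma)}{\eta^2}=(2-o(1))\,k\log^2k.\tag{7}$$

*A ramp is cheaper.* Let $V=k^{-1}\sum_yg_y^2$. For $y\le k/2$ we have $g_y\ge\eta J'(y/k)\ge0$, and $J'(F)^2\ge1/(4F)-1$. By symmetry,
$$V\ge2\eta^2\sum_{y\le k/2}\Big(\frac1{4y}-\frac1k\Big)=\big(\tfrac12+o(1)\big)\eta^2\log k.$$
Put $b=\min(\theta,1-\theta)/\gamma\to\infty$. Let $\phi_y=1-\theta+bg_y$ on $[k]$, and $\phi_y=0$ elsewhere. This rule has size $s$, risk $\theta-bV$, and $\sigma^2\le b^2(1+\gamma)V$. For fixed $\epsilon\in(0,1)$ and $c=(1-\epsilon)^2V/2$, Lemma 1(4) gives
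$$\mathcal U_c(\phi)\le\theta-bV\big(1-(1-\epsilon)\sqrt{1+\gamma}\big)+V/2<\theta$$
for large $k$. So $n^*\le(2+o(1))/V\le(4+o(1))\,k\log k$. Therefore $\frac12n^*\log n^*\le(2+o(1))\,k\log^2k$, and (7) completes the proof. ∎

## 6 Additional related work

Hultberg, Zachariah and Ribeiro (2026) give anytime-valid corrections of optimal order for the empirical risk of a fixed nested family. Zrnic and Candès (2024) choose labels to minimize asymptotic variance, and Spertus, Sridhar and Stark (2024) optimize sampling and bets for a stratified mean. These works take the family of sets, or the estimand, as given. Level sets are optimal when the distribution is known (Sadinle et al., 2019), which is the case $c=0$ of (4).

For passive samples on a finite space, Van Parys, Mohajerin Esfahani and Kuhn (2021) show that optimizing against a Kullback–Leibler ball is the best way to make decisions with exponentially small failure probability. Theorem 1 is in the same spirit, with active labeling giving each input its own ball. Cauchois et al. (2024) use divergence balls to protect prediction sets against distribution shift. Koning and van Meer (2025) study fuzzy conformal sets through e-values.

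Several of our tools are borrowed. Proposition 2 is the change of measure of Wald (1945) and Chernoff (1959). The duality in Lemma 1 is known from bandit problems (Honda and Takemura, 2010; Cappé et al., 2013). The ramp (5) resembles the clipped likelihood ratio of Huber (1965). The logarithm in Theorem 3(c) arises by the same mechanism as the logarithmic loss from one-bit quantization in Bhatt et al. (2021) and Pensia, Jog and Loh (2024). Here the rounding must also preserve the size and the risk guarantee of a set.

## 7 Conclusion, limitations, and future work

The most accurate prediction set of a given size can be quadratically more expensive to certify than another set of that size. We found the cheapest set, its label cost, and the exact worst-case price of three common restrictions.

The results concern miscoverage over finitely many classes and one target size at a time. We do not charge for unlabeled data, and our procedures may use a great deal of it. The procedure of Theorem 2 is not meant to be computationally efficient. The separations in Theorem 3 are worst-case statements on instances with tied or nearly tied class probabilities, and we have not measured the gains on real classifiers. Finally, the optimal sets can have very uneven conditional coverage. It would be useful to know how much of the saving survives a constraint on conditional risk.
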